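\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mlow}{\underline{m}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Convergence Proof of Policy Iteration\\ for Inverse Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Ren, Soedjak and Tong that policy iteration, applied to the recovery of the obstacle in a mean-field game (MFG) from terminal time-derivative data, converges uniformly and at a linear rate on short time horizons. Once the obstacle is eliminated, each iteration is an integral equation for the density and the gradient of the value function. One Lipschitz estimate in the supremum norm then produces the iterates, their limit and the rate. Its only analytic input is the $L^1$ bound for the gradient of the Gaussian kernel. The proof works under weaker assumptions than the original one, and the time horizon and the rate are explicit.
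\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes the equilibrium of a large population of optimizing agents through a backward Hamilton-Jacobi-Bellman (HJB) equation and a forward Fokker-Planck (FP) equation \cite{LaLi}. In an inverse MFG problem, part of the agents' cost is unknown and has to be found from observations of the equilibrium.

Ren, Soedjak and Tong \cite{ReSoTo} introduced a policy iteration method that recovers the obstacle term of the cost from measurements of the value function. Their main theorem \cite[Theorem 4.1]{ReSoTo} concerns a quadratic Hamiltonian and measurements of the time derivative at the final time. It states that, on a short time horizon, the computed obstacles converge uniformly to a solution of the inverse problem. The rate is R-linear \cite[Theorem 4.2]{ReSoTo}. The proof is a contraction argument for a truncated iteration, in a norm that controls two derivatives of the value function and one of the density. It relies on six embedding and parabolic estimates quoted from the literature.

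In this paper, we show that it is enough to control the density and the policy in the supremum norm. Second derivatives enter the original argument because the divergence in the FP equation is expanded, which turns the Laplacian of the value function into a coefficient. We leave the divergence intact and let it act on the heat kernel. The gradient in the policy update is placed on the heat kernel as well. No derivative of an unknown is then left, and both halves of the iteration carry the same small factor $\sqrt{T}$.

The \emph{contributions} are the following: (1) we prove both convergence theorems of \cite{ReSoTo} from one Gaussian integral and the contraction mapping theorem, with no parabolic regularity theory, embedding or truncation; (2) we obtain an explicit horizon and rate, for an initial density and an initial policy that are merely continuous; (3) we verify that the limit attains the data, as a one-sided time derivative, even when the data are only bounded. The Sobolev regularity of the iterates, which our convergence proof does not use, is recovered in Appendix~\ref{sec:regularity}.

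\section{Preliminaries}

\subsection{The mean field game and its inverse problem}\label{sec:problem}

Let $\eps>0$, $\bbT^d:=\bbR^d/\mathbb{Z}^d$ and $Q:=\bbT^d\times[0,T]$. For the Hamiltonian $H(p)=\frac12|p|^2$, the value function $u$ and the density $m$ satisfy
\begin{equation}\label{eq:MFG}
\left\{\begin{array}{ll}
-\partial_t u-\eps\Delta u+\frac12|\nabla u|^2=b(x)+F(m) &\text{in } Q,\\
\partial_t m-\eps\Delta m-\Div(m\nabla u)=0 &\text{in } Q,\\
u(x,T)=u_T(x),\quad m(x,0)=m_0(x) &\text{in } \bbT^d.
\end{array}\right.
\end{equation}
The interaction cost $F$, the terminal cost $u_T$ and the initial density $m_0$ are known. Given data $g$, the inverse problem asks for an obstacle $b\in L^\infty(\bbT^d)$ for which \eqref{eq:MFG} has a solution with $\partial_t u(\cdot,T)=g$.

We work with solutions in the sense of distributions, with $m\in C(Q)$ and $u\in C^{1,0}(Q)$; the latter means that $u$ and $\nabla u$ are continuous on $Q$. This class contains the solutions considered in \cite{ReSoTo}. Conversely, under the assumptions of \cite{ReSoTo} the solutions that we construct are strong ones, by Proposition~\ref{prop:regularity}. Since $g$ may be discontinuous, the data condition is understood as
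\begin{equation}\label{eq:data}
\lim_{h\downarrow0}\frac{u(\cdot,T)-u(\cdot,T-h)}{h}=g
\quad\text{in } L^\sigma(\bbT^d)\text{ for every } 1\le\sigma<\infty.
\end{equation}

\subsection{Policy iteration and earlier convergence proofs}

The \textbf{policy iteration method for inverse MFGs} of \cite{ReSoTo} starts from a vector field $q^{(0)}$ on $Q$ and repeats three steps for $k\ge0$:
\begin{enumerate}[label=(\roman*)]
\item Find $m^{(k)}$ with $m^{(k)}(\cdot,0)=m_0$ and
\begin{equation}\label{eq:FP}
\partial_t m^{(k)}-\eps\Delta m^{(k)}-\Div(m^{(k)}q^{(k)})=0 .
\end{equation}
\item Find $b^{(k)}(x)$ and $u^{(k)}$ with $u^{(k)}(\cdot,T)=u_T$, $\partial_t u^{(k)}(\cdot,T)=g$ and
\begin{equation}\label{eq:HJB}
-\partial_t u^{(k)}-\eps\Delta u^{(k)}+q^{(k)}\cdot\nabla u^{(k)}-\tfrac12|q^{(k)}|^2=b^{(k)}+F(m^{(k)}).
\end{equation}
\item Set $q^{(k+1)}:=\nabla u^{(k)}$.
\end{enumerate}

For the forward MFG problem, policy iteration goes back to \cite{CaCaGo}, and rates were obtained in \cite{CaTa,LaSoTa}. The proof in \cite{ReSoTo} adapts that of \cite{LaSoTa}, which is in turn based on the short-time existence argument of \cite{CiGiMa}. Later work on inverse problems includes the equilibrium correction iteration \cite{YuLiZh} and a random feature version of steps (i)--(iii) \cite{ZhToXu}. The latter refers to \cite{ReSoTo} for convergence, and we know of no other proof of the theorem.

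The tools that we use are not new. Moving a divergence onto the heat kernel is standard for mild solutions of the Navier-Stokes equations \cite{Kato}. Contraction arguments based on Duhamel's formula were applied to forward MFGs by Ambrose \cite{Ambrose}, Cirant and Tonon \cite[Appendix A]{CiTo}, and Cirant and Goffi \cite[Section 5.2]{CiGo}. The closest work on policy iteration is that of Ma, Wang and Zhang \cite[Section 2]{MaWaZh}, on entropy-regularized control of a single agent. They replace PDE estimates by a representation formula for the gradient, and absorb the current error using a factor $\sqrt T$, as we do in Step~4 below. What we add is the observation that the whole inverse iteration, with its FP step and its inversion, closes in the supremum norm of $(m,\nabla u)$.

\section{Integral form of the policy iteration}

In this section, we rewrite steps (i) and (ii) as integral equations in which the obstacle does not appear. Throughout, $u_T\in W^2_\infty(\bbT^d)\subset C^1(\bbT^d)$, $m_0\in C(\bbT^d)$, $g\in L^\infty(\bbT^d)$, and $F$ is continuous on $(0,\infty)$.

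\subsection{Notations and heat potentials}

We write $\|\cdot\|$ for the $L^\infty$ norm on $Q$ or $\bbT^d$, with the Euclidean norm on vectors in $\bbR^d$. The norm of a tuple such as $(m,p)$ or $(q,m,p)$ is the largest of the norms of its entries. We abbreviate $f(\cdot,t)$ to $f(t)$, and regard functions of $x$ alone as time-independent functions on $Q$.

Let $G_t(x):=(4\pi\eps t)^{-d/2}e^{-|x|^2/(4\eps t)}$, and let $P_t$ be convolution with $G_t$ over $\bbR^d$, acting on periodic functions; $P_0$ is the identity. The forward and backward heat potentials are
\[
(\cI f)(t):=\int_0^tP_{t-s}f(s)\,ds,\qquad (\cJ f)(t):=\int_t^TP_{s-t}f(s)\,ds .
\]

\begin{lemma}\label{lem:heat}
For $f\in L^\infty(Q)$ and $V\in L^\infty(Q;\bbR^d)$, the functions $\cI V$ and $\cJ f$ are of class $C^{1,0}(Q)$, and
\[
\|\Div\cI V\|\le\delta\|V\|,\qquad \|\nabla\cJ f\|\le\delta\|f\|,\qquad\text{where }\ \delta:=\sqrt{2dT/\eps}.
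\]
\end{lemma}

\begin{proof}
We have $\nabla G_t=-xG_t/(2\eps t)$, $\int G_t\,dx=1$ and $\int|x|^2G_t\,dx=2d\eps t$. By the Cauchy-Schwarz inequality,
\[
\int_0^T\!\!\int_{\bbR^d}|\nabla G_t|\,dx\,dt\le\int_0^T\sqrt{\frac{d}{2\eps t}}\,dt=\delta .
\]
Extend $f$, $V$ and $G$ by zero for $t\notin(0,T)$. Up to time reversal, the potentials and their spatial derivatives are space-time convolutions of bounded functions with the integrable kernels $G$ and $\nabla G$. They are therefore continuous and satisfy the stated bounds.
\end{proof}

For such $f$ and $V$, and for $w\in C(Q)$, Duhamel's formula says that
\begin{equation}\label{eq:Duhamel}
\begin{aligned}
\partial_tw-\eps\Delta w=\Div V,\quad w(0)=m_0
&\quad\Longleftrightarrow\quad w=P_tm_0+\Div\cI V,\\
-\partial_tw-\eps\Delta w=f,\quad w(T)=0
&\quad\Longleftrightarrow\quad w=\cJ f.
\end{aligned}
\end{equation}
For each spatial Fourier coefficient, this is the variation of constants formula for a scalar linear ODE.

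\subsection{Elimination of the obstacle}

We collect the lower-order terms of \eqref{eq:HJB} in the function
\[
\ell(q,m,p):=F(m)+\tfrac12|q|^2-q\cdot p .
\]
When $q,m,p$ are functions on $Q$, we also write $\ell$ for the composite function on $Q$, and $\ell_T$ for its value at time $T$.

\begin{lemma}\label{lem:integral}
Let $q\in C(Q;\bbR^d)$, $0<m\in C(Q)$, $u\in C^{1,0}(Q)$, $b\in L^\infty(\bbT^d)$, and $\ell=\ell(q,m,\nabla u)$. Then $(m,u,b)$ solves steps \textup{(i)} and \textup{(ii)} with the policy $q$ if and only if
\begin{align}
m&=P_tm_0+\Div\cI(mq),\label{eq:m}\\
u&=u_T+\cJ(\ell-\ell_T-g),\label{eq:u}\\
b&=-g-\eps\Delta u_T-\ell_T.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:Duhamel}, step (i) is equivalent to \eqref{eq:m}. Likewise, \eqref{eq:HJB} with $u(T)=u_T$ is equivalent to $u-u_T=\cJ f$, where $f:=b+\eps\Delta u_T+\ell$. In that case, as $h\downarrow0$,
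\[
\frac{u(T)-u(T-h)}{h}=-\frac1h\int_0^hP_sf(T-h+s)\,ds\longrightarrow-f(T)\quad\text{in }L^\sigma(\bbT^d),\ \sigma<\infty,
\]
because $\|f(t)-f(T)\|=\|\ell(t)-\ell_T\|\to0$ as $t\to T$, and $P_sf(T)\to f(T)$ in $L^\sigma$ as $s\to0$. So the data condition \eqref{eq:data} is equivalent to $f(T)=-g$. This is \eqref{eq:b}, and it gives $f=\ell-\ell_T-g$.
\end{proof}

Formula \eqref{eq:b} is the closed-form solution of step (ii) given in \cite[(3.7)]{ReSoTo}, so we are studying the same sequence $b^{(k)}$. If $g$ is continuous, the proof shows that the limit \eqref{eq:data} is uniform.

\section{Convergence of the policy iteration}

\subsection{Uniform convergence theorem}

\begin{theorem}\label{thm:main}
Assume the following:
\begin{enumerate}[leftmargin=*,label=\textup{($\cA$-\roman*)}]
\item $u_T\in W^2_\infty(\bbT^d)$, and $m_0\in C(\bbT^d)$ satisfies $m_0\ge\mlow>0$ and $\int_{\bbT^d}m_0\,dx=1$.
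\item $F$ is locally Lipschitz on $(0,\infty)$.
\item $g\in L^\infty(\bbT^d)$.
\item $q^{(0)}\in C(Q;\bbR^d)$.
\end{enumerate}
Fix $R\ge1+\max\{\|m_0\|,\|\nabla u_T\|,\|q^{(0)}\|\}$, and set
\[
\lambda:=3R+\Lip\big(F;[\mlow/2,R]\big),\qquad
\Lambda:=2R\lambda+\|g\|,\qquad
\bar T:=\frac{\eps\,\mlow^2}{8d\Lambda^2}.
\]
For every $T\in(0,\bar T]$, steps \textup{(i)--(iii)} determine a unique sequence $(m^{(k)},u^{(k)},b^{(k)})$, and there is a solution $b^*$ of the inverse problem such that
\[
\lim_{k\to\infty}\|b^{(k)}-b^*\|_{L^\infty(\bbT^d)}=0 .
\]
\end{theorem}

\noindent\emph{Remark.} This contains \cite[Theorem 4.1]{ReSoTo}. There it is also assumed that $m_0\in W^2_r(\bbT^d)$ for some $r>d+2$, that $F$ is strictly increasing and locally Lipschitz on $[0,\infty)$, and that $q^{(0)}\in C^{1,0}(Q;\bbR^d)$. Our $\bar T$ depends on $q^{(0)}$ only through the bound $R$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
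The unknown is the pair $z=(m,p)$, where $p$ stands for $\nabla u$. Define
\begin{equation}\label{eq:S}
\cS(q,z):=\bar z+\Big(\Div\cI(mq),\ \nabla\cJ(\ell-\ell_T-g)\Big),
\qquad \bar z:=(P_tm_0,\nabla u_T),
\end{equation}
with $\ell=\ell(q,m,p)$. If $z=\cS(q,z)$, and $u,b$ are defined by \eqref{eq:u} and \eqref{eq:b} with this $\ell$, then $\nabla u=p$. By Lemma~\ref{lem:integral}, $(m,u,b)$ then solves steps (i) and (ii) with the policy $q$.

We let $z$ range over the complete metric space
\[
X:=\{z\in C(Q;\bbR\times\bbR^d):\ \|z-\bar z\|\le\mlow/2\},
\]
and call a policy $q$ \emph{admissible} if it is continuous and $\|q\|\le R$. Since $T\le\bar T$ and $\mlow\le\int m_0\,dx=1$,
\[
\Gamma:=\delta\Lambda\le\mlow/2\le1/2 .
\]

\emph{Step 1: The Lipschitz estimate.} For admissible $q,q'$ and for $z,z'\in X$, we claim that
\begin{equation}\label{eq:key}
\cS(q,z)\in X,\qquad
\|\cS(q,z)-\cS(q',z')\|\le\Gamma\max\{\|q-q'\|,\|z-z'\|\}.
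\end{equation}
Because $\mlow\le P_tm_0\le\|m_0\|$, the triple $(q,m,p)$ takes its values in the set
\[
\{|q|\le R,\ \ \mlow/2\le m\le R,\ \ |p|\le R\}.
\]
This set has diameter at most $2R$, and $\ell$ is $\lambda$-Lipschitz on it. Hence, as a function of $(q,z)$ in the supremum norm, $\ell-\ell_T-g$ is bounded by $2R\lambda+\|g\|$ and is $2\lambda$-Lipschitz. Similarly, $mq$ is bounded by $R^2$ and is $2R$-Lipschitz. All four constants are at most $\Lambda$. Lemma~\ref{lem:heat} now gives $\|\cS(q,z)-\bar z\|\le\Gamma\le\mlow/2$ and the Lipschitz bound in \eqref{eq:key}.

\emph{Step 2: A solution of the inverse problem.} If $z=(m,p)\in X$, then $p$ is admissible. By \eqref{eq:key}, the map $z\mapsto\cS(p,z)$ is a contraction of $X$. Let $z^*=(m^*,p^*)$ be its fixed point. The corresponding triple $(m^*,u^*,b^*)$ solves steps (i) and (ii) with the policy $p^*=\nabla u^*$. For this policy, those equations are exactly \eqref{eq:MFG} and \eqref{eq:data}. Thus $b^*$ solves the inverse problem.

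\emph{Step 3: The iterates.} If $q$ is admissible, then $\cS(q,\cdot)$ is also a contraction of $X$, and its fixed point gives a solution of steps (i) and (ii). There is no other solution, even outside $X$. Indeed, the difference $\mu$ of two densities satisfies $\mu=\Div\cI(\mu q)$, so $\|\mu\|\le\delta R\|\mu\|\le\frac12\|\mu\|$ and $\mu=0$. The two solutions then have the same $\ell_T$, and so the same $b$. The difference $w$ of their value functions satisfies $w=-\cJ(q\cdot\nabla w)$, which in the same way gives $\nabla w=0$, and hence $w=0$.

The next policy is the second entry of a point of $X$, so it is again admissible. By induction the iteration is well defined, and
\[
z^{(k)}:=(m^{(k)},q^{(k+1)})\in X,\qquad z^{(k)}=\cS(q^{(k)},z^{(k)})\qquad\text{for all }k\ge0 .
\]

\emph{Step 4: Convergence.} Let $e_k:=\|q^{(k)}-p^*\|$. Since $z^*=\cS(p^*,z^*)$, estimate \eqref{eq:key} gives $\|z^{(k)}-z^*\|\le\Gamma\max\{e_k,\|z^{(k)}-z^*\|\}$. As $\Gamma<1$, it follows that
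\begin{equation}\label{eq:policy-rate}
e_{k+1}\le\|z^{(k)}-z^*\|\le\Gamma e_k .
\end{equation}
Finally, \eqref{eq:b} and $e_0\le2R$ yield
\begin{equation}\label{eq:b-rate}
\|b^{(k)}-b^*\|\le\|\ell(q^{(k)},z^{(k)})-\ell(p^*,z^*)\|\le\lambda e_k\le2R\lambda\,\Gamma^k ,
\end{equation}
which tends to zero.
\end{proof}

\subsection{Linear rate of convergence}

The same proof gives \cite[Theorem 4.2]{ReSoTo} with explicit constants.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, for all $T\in(0,\bar T]$ and $k\ge0$,
\[
\|b^{(k)}-b^*\|_{L^\infty(\bbT^d)}\le\Lambda\Big(\Lambda\sqrt{2dT/\eps}\Big)^k\le\Lambda\,2^{-k}.
\]
\end{theorem}

\begin{proof}
This is \eqref{eq:b-rate}, since $2R\lambda\le\Lambda$ and $\Gamma=\Lambda\sqrt{2dT/\eps}\le1/2$.
\end{proof}

\section{Conclusion and discussions}

The short-time convergence theory of policy iteration for this inverse MFG problem reduces to the estimate \eqref{eq:key}. With $q=p$ it solves the inverse problem, with $q$ fixed it solves one iteration, and a comparison of the two gives the rate. The inversion only adds the term $-\ell_T-g$ to the source. This costs a factor of two in a Lipschitz constant, because evaluation at the final time does not increase the supremum norm.

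As in \cite{ReSoTo}, the result is restricted to short horizons and to $\partial_tu(\cdot,T)$ data. The smallness of $\delta$ is the only source of contraction, so the argument says nothing about large $T$. For $u(\cdot,0)$ data, one would need a substitute for the pointwise formula \eqref{eq:b}.

\appendix

\section{Sobolev regularity of the iterates and the limit}\label{sec:regularity}

Nothing in this appendix is used in the proofs above. Its purpose is to show that the regularity obtained in the course of the proof in \cite{ReSoTo} is not lost. Let $W^{2,1}_r(Q)$ be the space of functions $w$ with $w,\nabla w,\nabla^2w,\partial_tw\in L^r(Q)$. We use the classical estimate for the constant-coefficient heat equation: for $2\le r<\infty$ there is $C=C(d,r,\eps,T)$ such that
\begin{equation}\label{eq:CZ}
\|\cI f\|_{W^{2,1}_r(Q)}+\|\cJ f\|_{W^{2,1}_r(Q)}\le C\|f\|_{L^r(Q)}\qquad\text{for all } f\in L^r(Q).
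\end{equation}
See \cite[Chapter IV]{LaSoUr}, and \cite[Appendix A]{CiGiMa} for the passage to the torus. No information on the size of $C$ is needed.

The case $r=2$ is already enough to show that the equations hold almost everywhere, and it is elementary. The $n$th Fourier coefficient of $\cI f$ is the time convolution of that of $f$ with $e^{-4\pi^2\eps|n|^2t}$. Young's inequality and Parseval's identity therefore give $\|\eps\nabla^2\cI f\|_{L^2}\le\|f\|_{L^2}$, and the equation controls $\partial_t\cI f$.

\begin{proposition}\label{prop:regularity}
In the setting of Theorem~\ref{thm:main}, suppose also that $m_0\in W^2_r(\bbT^d)$ for some $2\le r<\infty$, and that $q^{(0)}\in C^{1,0}(Q;\bbR^d)$. Then $u^{(k)},m^{(k)},u^*,m^*$ belong to $W^{2,1}_r(Q)$ and satisfy their equations almost everywhere. Moreover, with $C'$ independent of $k$,
\[
\|u^{(k)}-u^*\|_{W^{2,1}_r(Q)}+\|m^{(k)}-m^*\|_{W^{2,1}_r(Q)}\le C'\Gamma^k .
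\]
\end{proposition}

\begin{proof}
Let $(q,m,u)$ be an iterate or the limit $(p^*,m^*,u^*)$. The source in \eqref{eq:u} is bounded, so $u\in W^{2,1}_r(Q)$ by \eqref{eq:CZ}. Consequently every policy has its spatial gradient in $L^r(Q)$.

Next, $P_tm_0\in W^{2,1}_r(Q)$, since $P_t$ commutes with derivatives and does not increase $L^r$ norms. As $mq$ is bounded, \eqref{eq:m} and \eqref{eq:CZ} give $\nabla m\in L^r(Q)$. Hence
\begin{equation}\label{eq:product}
\Div(mq)=q\cdot\nabla m+m\Div q\in L^r(Q),
\end{equation}
and $m=P_tm_0+\cI\Div(mq)\in W^{2,1}_r(Q)$. All terms of the equations are now functions in $L^r(Q)$, so the equations hold almost everywhere.

For the rate, apply the same steps to differences. By \eqref{eq:policy-rate}, the sources $\ell-\ell_T-g$ and $mq$ of the $k$th iterate are within $O(\Gamma^k)$ of their limits in the supremum norm. So \eqref{eq:CZ} gives
\[
\|u^{(k)}-u^*\|_{W^{2,1}_r(Q)}+\|\nabla m^{(k)}-\nabla m^*\|_{L^r(Q)}=O(\Gamma^k).
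\]
Since $\Div q^{(k)}=\Delta u^{(k-1)}$ for $k\ge1$, each product in \eqref{eq:product} has one factor converging in $L^\infty$ and the other in $L^r$, both with error $O(\Gamma^k)$. Thus $\Div(m^{(k)}q^{(k)}-m^*p^*)=O(\Gamma^k)$ in $L^r(Q)$, and \eqref{eq:CZ} gives the bound for $m^{(k)}-m^*$.
\end{proof}

\end{document}
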